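# The Logical Prior Is Almost, but Not Quite, Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demski's logical prior is compared with Solomonoff's, for sentences drawn from a subcritical grammar with decimal subscripts and bits encoded along a successor chain. If the bits are suitably spaced, a string of Solomonoff code length $k$ has logical code length at most $k+O(k^\gamma+1)$, where $\gamma<1$. For infinitely many strings the logical code length is at least $k+k^{0.96}$, and the logical prior does not multiplicatively dominate even a fair coin.

## 1 Introduction & Motivation

This paper asks how much is lost by predicting with random sentences in place of random programs. The logical prior of [2] draws first-order sentences from a probabilistic grammar and keeps each one that is consistent with those already kept. No universal machine appears in its definition. Its value as a theory of induction depends on whether it can nevertheless compete with Solomonoff's distribution $\mathcal M$.

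Demski suggested that it should dominate the machine-based priors exponentially, since a program can be written as a sentence of proportional length. He left multiplicative dominance open. The difference matters. Exponential dominance permits a loss of a hundred bits for every bit that $\mathcal M$ loses, so it does not even show that the prior learns the bias of a coin. Nor can a better translation of programs into sentences close the gap, because a subcritical grammar wastes a constant fraction of any long description.

Later work changed the prior. In [7], sentences are replaced by the outputs of a universal machine. In [6], sampling is replaced by a market, whose limit dominates $\mathcal M$. Here I keep the original process, with the grammar and encoding made precise in section 3.1. Write $P(x)$ for the resulting probability of a string $x$, and $KM(x)=-\log\mathcal M(x)$. There are two results.

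- **The waste disappears to first order.** For some $\gamma<1$ and every string $x$,
$$-\log P(x)\le KM(x)+O(KM(x)^\gamma+1).$$
This needs a condition on the encoding. Consecutive bits may occupy consecutive positions of a successor chain if a random formula has on average at most $0.9$ immediate subformulas. For the other subcritical grammars, the positions are spaced polynomially.
- **It does not disappear entirely.** With any of these spacings, infinitely many pairwise incomparable strings satisfy
$$-\log P(x)\ge KM(x)+KM(x)^{0.96}.$$

The first result uses the interaction of many sentences. One opening sentence arranges that the following draws, whatever they say, choose a nearly uniform program between them. The second result uses the supply of unused symbols, through which any computably enumerable theory is proposed again and again. Both arguments turn on the number

$$\alpha=\frac{\log 10}{\log 11}=0.96025\ldots,$$

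which comes from the rule in [2] for generating subscripts.

## 2 Selected Background and Notation

### 2.1 First-Order Logic

The language is that of [2]. It has equality, $\wedge,\vee,\neg,\forall,\exists$, and infinitely many variables $v_\sigma$, predicates $p_\sigma$ and functions $f_\sigma$. Uses of a name with different arities count as different symbols. The sentence $I_M$ says that there are at least $M$ elements. Three published results will be used.

*Finite axiomatization* (Craig and Vaught [1], extending Kleene). Let $T$ be a computably enumerable (c.e.) theory in a finite vocabulary, with no finite models. There is a sentence with additional predicates whose models have exactly the models of $T$ as their reducts.

*Locality* (Gaifman [5]). In a relational structure, call two elements adjacent if they occur together in a tuple of some relation. If the balls of radius $7^q$ about two elements are isomorphic, centre to centre, then those elements satisfy the same formulas of quantifier rank at most $q$.

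*Decidability* (see [11]). The first-order theory of the infinite binary tree with its two successor functions is decidable.

Fix a finite vocabulary $V$. Let $W_e$ be the set of $V$-sentences enumerated by the binary program $e$.

**Lemma 1.** *From $e$ one can compute a sentence $\Theta_e$, with $O(|e|+1)$ symbol occurrences and a fixed finite set of additional predicates, such that:*

1. *every model of $\Theta_e$ satisfies $W_e$;*
2. *every infinite $V$-structure satisfying $W_e$ expands to a model of $\Theta_e$.*

*One can also compute a sentence $\theta_e$ with properties 1 and 2 whose only additional symbol is a function symbol of arity at least two, occurring exactly once.*

*Proof.* Take new predicates $S,T,G_0,G_1$. For $e=e_1\ldots e_m$, let $\kappa_e$ be
$$\exists z_0\ldots z_m.\ S(z_0)\wedge G_{e_1}(z_0,z_1)\wedge\dots\wedge G_{e_m}(z_{m-1},z_m)\wedge T(z_m).$$
Apply finite axiomatization to the theory consisting of all $I_M$ and all $\kappa_e\to\phi$ with $\phi\in W_e$. Call the result $\Theta$, and put $\Theta_e=\Theta\wedge\kappa_e$. Property 1 is immediate. For property 2, interpret the four predicates as a single path, so that $\kappa_e$ holds and every other $\kappa_{e'}$ fails.

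For $\theta_e$, let $Q_1,\ldots,Q_k$ be the additional predicates, and take a function symbol $h$ of larger arity than all of them. Replace each $Q_i(\bar t)$ by $h(z_i,\bar t,z_0,\ldots,z_0)=z_0$, where $z_0,\ldots,z_k$ are new variables, quantified existentially in front. This preserves both properties.

Now use a standard device for merging occurrences (see [3]). Pass to prenex form, and write the matrix as $\psi(h(\bar t_1),\ldots,h(\bar t_j))$. It is equivalent to
$$\exists w_1\ldots w_j.\ \psi(w_1,\ldots,w_j)\wedge\forall\bar u\,\forall w.\Big(\bigvee_i(\bar u=\bar t_i\wedge w=w_i)\to h(\bar u)=w\Big).\qquad\square$$

### 2.2 Algorithmic Information Theory

Logarithms are binary. $\mathcal M(x)$ is the probability that a universal monotone machine, fed random bits, prints an extension of $x$. It is lower semicomputable, and its values on pairwise incomparable strings sum to at most 1. If $K$ is prefix complexity and $\nu$ is a computable measure, then $KM(x)\le K(x)+O(1)$ and $KM(x)\le-\log\nu(x)+O(1)$. See [9].

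Following [2], $P_1$ *exponentially dominates* $P_2$ with exponent $\beta$ if $P_1\ge cP_2^\beta$ for some $c>0$. *Multiplicative dominance* is the case $\beta=1$.

The following covering argument is standard.

**Lemma 2.** *Uniformly in $n$, one can enumerate $2^n$ chains of strings, labelled by $\{0,1\}^n$ and each linearly ordered by extension, which together contain every $x$ with $\mathcal M(x)>2^{-n}$.*

*Proof.* These strings form a c.e. tree. Enumerate it with parents before children, starting one chain at the root. If the parent of a new string is currently a leaf, extend the chain that ends there. Otherwise start a new chain. The number of chains started equals the number of leaves, which is less than $2^n$. □

## 3 The Code Length of a Random Theory

### 3.1 Requirements

The generator $\mathcal G$ builds a formula by independent choices. Let the *size* $|\phi|$ be the number of choices made in building $\phi$. I require the following.

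(G1) Each kind of formula (equation, predicate application, $\wedge,\vee,\neg,\forall,\exists$) has a fixed positive rational probability. So do the two kinds of term (variable, function application), and the options of extending or ending an argument list.

(G2) A subscript is a string of decimal digits. Each digit, and termination, has probability $1/11$, as in [2]. Different strings are different subscripts.

(G3) The grammar is *subcritical*, meaning here that the probability of $|\phi|>\ell$ decays exponentially in $\ell$.

Thus $-\log\mathcal G(\phi)$ lies between two positive multiples of $|\phi|$, and there are $2^{O(\ell)}$ formulas of size at most $\ell$. By (G3), there is $b>0$ with
$$Z:=\sum_\phi\mathcal G(\phi)^{1-b}<\infty.\tag{1}$$
This is the waste mentioned in the introduction: only $O(2^{(1-b)k})$ formulas have probability at least $2^{-k}$.

Formulas are drawn independently from $\mathcal G$. A draw is kept if it has no free variables and is consistent with the sentences already kept. Every sentence is eventually drawn, so the result is almost surely a complete theory. $P_L(\phi)$ is the probability that this theory contains $\phi$.

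To encode sequences, fix an integer *spacing* $a\ge1$. Take a constant $f_1$, a unary function $f_2$ and a unary predicate $p_1$. Bit $i$, for $i=0,1,\ldots$, is the truth value of
$$p_1\big(f_2^{\,i^a}(f_1)\big).$$
Let $[x]$ be the conjunction saying that the sequence begins with $x$, and put $P(x)=P_L([x])$. This is a probability measure on sequences. (The equations suggested as an encoding in [2] all hold in a one-element model, so they do not define one.)

Let $\mu$ be the expected number of immediate subformulas of a random formula. By (G3), $\mu<1$. The upper bound, but not the lower bound, uses one more requirement.

(S) $\mu^a\le0.9$.

So $a=1$ will do when $\mu\le 0.9$, and some $a$ will do for every grammar.

### 3.2 Random Sentences As a Source of Programs

Assume (S) in this section and the next. The first task is to find many atomic sentences that are likely to be drawn soon. A single subscript offers about $t^\alpha$ names of probability at least $1/t$. Compound terms offer polynomially more.

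**Lemma 3.** *There are a rational $s\in(\alpha,1)$, a constant $c>0$, and a finite set $\mathcal H$ of unary function symbols other than $f_2$, with the following property. For every $N\ge 2$ there are distinct terms $\tau_1,\ldots,\tau_N$, built from $\mathcal H$ and the constant $f_3$, such that $\mathcal G(p_2(\tau_i))\ge cN^{-1/s}$.*

*Proof.* Applying a unary symbol $h$ with a $j$-digit subscript multiplies the probability of a term by $\omega_h=c_0 11^{-j}$, where $c_0>0$ is fixed. For each $j$, the sum of $\omega_h^\alpha$ over these $10^j$ symbols is $c_0^\alpha$. Let $\mathcal H$ contain the symbols with $2\le j\le d$. For large $d$ we have $\sum_{\mathcal H}\omega_h^\alpha>1$, so $\sum_{\mathcal H}\omega_h^s\ge1$ for some rational $s\in(\alpha,1)$.

Give a word over $\mathcal H$ the product of the weights of its letters. Starting from the empty word, repeatedly replace any word of weight above $N^{-1/s}$ by all its one-letter extensions. This process terminates, and the sum of the $s$th powers of the weights never decreases. So it ends with at least $N$ words, each of weight at least $N^{-1/s}\min_h\omega_h$. □

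Fix a sufficiently large $n$, and set
$$L=\lceil\log n\rceil,\qquad \ell=L^2,\qquad N=nL^4,\qquad t=\lceil N^{1/s}L^2\rceil,$$
$$D=\lceil\log_{11}t\rceil,\qquad r=(7^D+2)\ell.$$
All overheads will be at most
$$10^DL^{O(1)}=n^{\alpha/s}L^{O(1)},\tag{2}$$
which is $o(n)$ because $s>\alpha$.

Call a formula *small* if it has size at most $\ell$, quantifier rank at most $aD$, no subscript longer than $D$ digits, and an even number of leading negations. Call it *tame* if it is small or is the negation of a small formula. The atoms $p_2(\tau_i)$ have size $O(L)$, so they are tame.

A formula that is not tame violates one of the three numerical bounds. The size bound fails with probability $2^{-\Omega(L^2)}$. The rank bound fails with probability at most $\mu^{aD}\le0.9^D$, since the expected number of subformulas at depth $q$ is $\mu^q$. The subscript bound fails with probability $O((10/11)^D)$. As $t\le11^D$,
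$$\Pr[\,t\text{ successive draws are all tame}\,]\ge2^{-O(10^D)}.\tag{3}$$

Next we build structures in which tame sentences can see the atoms $p_2(\tau_i)$ but cannot see far along the observed sequence. Let $V=\{f_1,f_2,p_1,f_3,p_2\}\cup\mathcal H$. For a string $w$, let $\hat w$ be the string of length $|w|^a$ with $w_i$ in position $i^a$ and zeros elsewhere. For $y\in\{0,1\}^N$, the $V$-structure $\mathfrak A_{y,w}$ has two disjoint parts.

- The *tree part* is $\{0,1\}^*$. Here $f_2$ deletes the first letter and fixes the empty string. The predicate $p_1$ holds of the strings beginning with 1, and $f_1$ denotes $\hat w$.
- The *finite part* consists of the words over $\mathcal H$ of length at most $\ell$. Here $f_3$ denotes the empty word, and each $h\in\mathcal H$ prepends itself, fixing the words of length $\ell$. The predicate $p_2$ holds exactly of the $\tau_i$ with $y_i=1$.

Outside its own part, each unary function is the identity and each predicate is false.

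For a tame sentence $\phi$, form a $V$-sentence $\phi^\circ$ as follows. Replace each term headed by a function symbol outside $V$ by $f_3$, and each atom whose predicate is outside $V$ by $f_3\ne f_3$. Fix a string $u$ of length $r$.

**Lemma 4.** *For a tame sentence $\phi$ and strings $w$ extending $u$, the truth value of $\phi^\circ$ in $\mathfrak A_{y,w}$ does not depend on $w$. It is computable from $n,u,y,\phi$.*

*Proof.* Replace $f_1$ by a new free variable. Regard each atom as a relation on its at most two variables, and closed atoms as truth values. This gives a formula of rank at most $aD$ over a relational structure that does not depend on $w$. It is to be evaluated at $\hat w=\hat uz$, for some string $z$.

No relation links the two parts. On the tree part, each nontrivial relation has the form $p_1(f_2^i(v))$ or $f_2^i(v)=f_2^j(v')$, with $i,j\le\ell$. Hence every element within distance $7^{aD}$ of $\hat uz$ has the form $z'z$, where
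$$|z'|\ge r^a-7^{aD}\ell>\ell.$$
The relations among such elements depend only on their initial parts $z'$. Changing $z$ therefore gives an isomorphic ball, and locality applies.

To compute the truth value, take $w=u$. Expand each quantifier into a quantifier over the tree and a finite list of cases for the finite part. What remains is a sentence about the binary tree. □

Say that $y$ *satisfies* $\phi$ if this truth value is true. For a nonempty $Y\subseteq\{0,1\}^N$, define the *finite process* as follows. Start with the set $Y$, and make $t$ draws from $\mathcal G$ conditioned on being tame. When a sentence is drawn, restrict the current set to the members that satisfy it, unless there are none. Ignore formulas with free variables.

**Lemma 5.** *From $n$ and $u$ one can compute a nonempty $Y\subseteq\{0,1\}^N$ and a map $F:Y\to\{0,1\}^n$ with the following property. For every label $z\in\{0,1\}^n$, with probability at least $2^{-n-2}$ the finite process ends in a singleton $\{y\}$ with $F(y)=z$.*

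*Proof.* Begin with all of $\{0,1\}^N$. Whenever some list of at most $nL$ tame sentences is satisfied by exactly one remaining $y$, delete that $y$. Each list causes at most one deletion, and there are $2^{O(nL^3)}<2^N$ lists. So we stop at a nonempty set $Y$, no member of which is isolated by $nL$ or fewer tame sentences.

Let $p(y)$ be the probability that the process ends in $\{y\}$. Once $p_2(\tau_i)$ has been drawn, all remaining members agree in coordinate $i$, whether or not the atom was accepted. The probability that some such atom is never drawn is at most $Ne^{-cL^2}\le1/2$. Thus $\sum_yp(y)\ge1/2$.

Call a draw *splitting* if it strictly shrinks the current set. To end in $\{y\}$, the process must make more than $nL$ splitting draws, and $y$ must satisfy all of them. At any moment the splitting sentences come in pairs $\phi,\neg\phi$ with $\phi$ small. Their probabilities are in the ratio $1:\pi$, where $\pi$ is the probability of choosing negation, and $y$ satisfies only one of them. So $y$ survives each splitting draw with conditional probability at most $1/(1+\pi)$, and
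$$p(y)\le(1+\pi)^{-nL}\le2^{-n-2}.$$

The numbers $p(y)$ are computable rationals. Go through the labels, assigning unused members of $Y$ to each until it has mass at least $2^{-n-2}$. Each label takes less than $2^{-n-1}$, so the mass does not run out. Assign any remaining members to the first label. □

### 3.3 Near Dominance

It remains to make the real process imitate the finite one.

**Theorem 1.** *Assume (G1)–(G3) and (S). There is $\gamma<1$ such that, for all strings $x$,*
$$-\log P(x)\le KM(x)+O(KM(x)^\gamma+1).$$

*Proof.* Let $n$ be the least integer above $KM(x)$ that is large enough for section 3.2. Let $u$ be the first $r$ bits of $x$, padded with zeros if $x$ is shorter. Take $Y$ and $F$ from Lemma 5. For $y\in Y$, let $\chi_y$ be the conjunction saying that the atoms $p_2(\tau_i)$ have the truth values $y_i$. Let $W$ consist of these $V$-sentences:

1. $[u]$ and $\bigvee_{y\in Y}\chi_y$;
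2. for each $y\in Y$ and tame sentence $\phi$, the sentence $\chi_y\to\phi^\circ$ if $y$ satisfies $\phi$, and $\chi_y\to\neg\phi^\circ$ otherwise;
3. $\chi_y\to[w]$, for each $y\in Y$ and each $w$ that extends $u$ and lies on the chain labelled $F(y)$ in Lemma 2.

For every $y\in Y$, the theory $W\cup\{\chi_y\}$ has an infinite model. Indeed, by Lemma 4, any finite subset holds in $\mathfrak A_{y,w}$, where $w$ is the longest string which the subset associates with $y$, or $u$ if there is none. These structures are infinite, so compactness applies.

$W$ can be enumerated from $n$ and $u$, so $W=W_e$ with $|e|=O(r+L)$. Give the additional predicates of $\Theta_e$ subscripts of $D+1$ digits, so that no tame formula mentions them.

Let $\Delta$ be a conjunction covering every predicate and function symbol outside $V$ that has at most $D$ digits and arity at most $\ell$. It says that each such predicate is empty and each such function has constant value $f_3$. Then $\Delta$ implies $\phi\leftrightarrow\phi^\circ$ for all tame sentences $\phi$. The opening sentence is
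$$\Psi=\Delta\wedge\Theta_e.$$
There are $O(10^D\ell)$ conjuncts in $\Delta$, each of size $L^{O(1)}$, and $\Theta_e$ has size $O(rL)$. Hence
$$-\log\mathcal G(\Psi)\le10^DL^{O(1)}.\tag{4}$$

A set of tame sentences is consistent with $\Psi$ exactly when some $y\in Y$ satisfies all of them. In one direction, every model of $\Psi$ satisfies some $\chi_y$, and the axioms in item 2 apply. In the other, an infinite model of $W\cup\{\chi_y\}$ expands to a model of $\Psi$.

Now suppose that the first draw is $\Psi$ and the next $t$ draws are tame. Conditioned on this, the set of $y$ whose $\chi_y$ is consistent with the sentences kept follows exactly the finite process. Let $z$ label a chain containing $x$. With probability at least $2^{-n-2}$, the sentences kept imply some $\chi_y$ with $F(y)=z$. They then imply $[x]$, by item 1 if $|x|\le r$ and by item 3 otherwise. Combining this with (2)–(4),
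$$-\log P(x)\le n+2+n^{\alpha/s}L^{O(1)}.$$
Any $\gamma\in(\alpha/s,1)$ will do. □

### 3.4 Failure of Dominance

The proof above paid to keep unused symbols out of the process. I will now show that some such payment is necessary. Only (G1)–(G3) are assumed, and $V$ is now $\{f_1,f_2,p_1\}$.

Fix a program $e$. Let $\theta_e[\sigma]$ be the sentence $\theta_e$ of Lemma 1, with its additional function symbol given the subscript $\sigma$. Since that symbol occurs once,
$$\mathcal G(\theta_e[\sigma])=c_e11^{-|\sigma|}$$
for a constant $c_e>0$. Call a finite sequence of draws *guarded* if one of them is a sentence $\theta_e[\sigma]$ whose additional symbol occurs in no other draw of the sequence. This property does not depend on the order of the draws. Implicit constants below may depend on $e$.

**Lemma 6.** *A sequence of $m$ draws is unguarded with probability $2^{-\Omega(m^\alpha)}$.*

*Proof.* For a large constant $A$, choose $d$ with $Am\le11^d<11Am$, and put $k=10^d\ge m^\alpha$. We may assume $m$ is large, so $d\ge2$. Call an occurrence of a $d$-digit function subscript a *slot*. Let $U$ be the number of slots in the $m$ draws. Let $J$ be the number of draws of the form $\theta_e[\sigma]$ with $|\sigma|=d$. Each of these has exactly one slot, which I call *special*.

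Each subscript independently has $d$ digits with probability $\eta\le k/(Am)$. By (G3), the number $z$ of subscripts in one draw satisfies $\mathbb E(1+\eta)^z\le1+O(\eta)$. So $\mathbb E2^U\le e^{O(k/A)}$. For large $A$, Markov's inequality gives $\Pr[U>k/16]=2^{-\Omega(k)}$. Also, $J$ is binomial with mean at least $c_ek/(11A)$, so $\mathbb E2^{-J}=2^{-\Omega(k)}$.

Condition on everything except the digits in the slots, and suppose $U\le k/16$. The slots are independent and uniform on $k$ values. Reveal them with the special slots last. Each repeats an earlier value with conditional probability at most $1/16$. If the sequence is unguarded, no special slot has a unique value, so at least $J/2$ special slots repeat an earlier value. This has probability at most $2^J16^{-J/2}=2^{-J}$. □

Consistency is undecidable, so an algorithm which follows the process must revise its guess about which draws were kept. With $m$ draws there are $2^m$ possible guesses, too many for Lemma 6 to control. Random order gives a better bound. The recurrence below is similar to those in the analysis of randomized simplex algorithms [8, 10].

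A *complex* on $\{1,\ldots,m\}$ is a nonempty family of subsets that is closed under taking subsets. Given an ordering of the elements, its *greedy set* is built by scanning them and keeping each one whose addition leaves the set in the complex.

**Lemma 7.** *There is an absolute constant $C$ with the following property. For any decreasing sequence of complexes on $m$ elements, and a single uniformly random ordering, the expected number of distinct greedy sets is at most $e^{C\sqrt m}$.*

*Proof.* Let $g(m)$ be the largest possible expected number of changes of the greedy set. Inserting complexes into the sequence cannot reduce this number. We may therefore assume that the sequence runs from the full power set to $\{\emptyset\}$, losing one maximal set at each step.

Call $v$ *alive* while $\{v\}$ is in the complex. Number the elements so that the alive set is always of the form $\{1,\ldots,i\}$. The step that removes $\{i\}$ changes the greedy set exactly when $i$ is first among the alive elements. This has probability $1/i$.

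For an alive $v$, the *link* of $v$ consists of the sets not containing $v$ whose union with $\{v\}$ is in the complex. If $v$ is the first alive element, the greedy set is $v$ together with the greedy set of its link. Let $c_{v,i}$ be the expected number of changes of the link's greedy set during the steps at which the alive set remains $\{1,\ldots,i\}$. The event that $v$ is first among these elements is independent of the relative order of the others. So the expected total number of changes is
$$\sum_{i=1}^m\frac1i+\sum_{v=1}^m\sum_{i=v}^m\frac{c_{v,i}}i.$$

Once at most $i$ elements are alive, the link is a decreasing complex on at most $i-1$ elements. Thus $c_{v,v}+\dots+c_{v,i}\le g(i-1)$. Summation by parts bounds the double sum by
$$g(m-1)+\sum_{i=1}^{m-1}\frac{g(i-1)}{i+1}.$$
For $f=g+1$, which bounds the expected number of distinct greedy sets, we get $f(0)=1$ and
$$f(m)\le f(m-1)+1+\sum_{j=0}^{m-2}\frac{f(j)}{j+2}.$$

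Suppose $f(j)\le e^{C\sqrt j}$ for $j<m$, where $C\ge1$. Then $f(m)\le e^{C\sqrt{m-1}}(1+\xi_m)$, where
$$\xi_m=e^{-\sqrt{m-1}}+\sum_{j=0}^{m-2}\frac{e^{\sqrt j-\sqrt{m-1}}}{j+2}.$$
The first term and the terms with $j<m/2$ are exponentially small in $\sqrt m$. The rest total at most $\frac2m\sum_{i\ge1}e^{-i/(2\sqrt m)}$. So $\xi_m\le A'/\sqrt m$ for an absolute constant $A'$. Since $\sqrt m-\sqrt{m-1}\ge1/(2\sqrt m)$, the choice $C=\max(1,2A')$ completes the induction. □

Call a finite set of formulas *$k$-consistent* if it contains only sentences and none of the first $k$ formal proofs derives a contradiction from a subset of it. A *record* is a pair $(\vec\phi,\Gamma)$ in which $\vec\phi$ is an unguarded sequence of draws and, for some $k$, $\Gamma$ is the set kept from $\vec\phi$ when consistency is replaced by $k$-consistency. Its *weight* is the probability of $\vec\phi$.

The records are c.e., uniformly in $e$. For every unguarded sequence, they include the set that is really kept. The draws are exchangeable and being guarded ignores order, so Lemmas 6 and 7 show that the records of length $m$ have total weight at most
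$$e^{C\sqrt m}\,2^{-\Omega(m^\alpha)}=2^{-\Omega(m^\alpha)}.\tag{5}$$

**Lemma 8.** *For large $n$, the records other than at most $2^{n/2}$ exceptional ones have total weight $2^{-\Omega(n^\alpha)}$.*

*Proof.* Fix a small $\epsilon\in(0,1/8)$. The exceptional records are those of length at most $\epsilon n$ and weight at least $2^{-n/4}$. There are at most $\sum_{m\le\epsilon n}2^{n/4}2^m\le2^{n/2}$ of them. By (1), the other records of length at most $\epsilon n$ have total weight at most $\sum_{m\le\epsilon n}(2Z)^m2^{-bn/4}$. This is $2^{-\Omega(n)}$ when $\epsilon$ is small. The longer records are covered by (5). □

The last step is a waiting game of a kind familiar in algorithmic information theory (compare [4]). We forbid hypotheses one at a time, and move on only when enough records have become committed to the hypotheses already forbidden.

Let $\bar n$ be a computable prefix-free code for $n$, of length $O(\log n)$. Identify each $j<2^n$ with an $n$-bit string, and put
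$$\delta_n=2^{-n-2\lceil n^{0.96}\rceil}.$$

**Lemma 9.** *Let $E(n,j,M)$ be a computable family of $V$-sentences, each implying $[\bar nj]\wedge I_M$. There is a partial computable function $M(n,j)$ such that, for every large $n$, some $j<2^n$ has $M(n,j)$ defined and*
$$P_L\big(E(n,j,M(n,j))\big)\le\delta_n.$$

*Proof.* Given $e$, run the following procedure in parallel for all $n$. Each run has its own list of *spent* records, initially empty, and begins with $M(n,0)=1$. Round $j$, for $j=0,\ldots,2^n-1$, has three steps.

1. Put $E_j=E(n,j,M(n,j))$ and output $\neg E_j$.
2. Enumerate the unspent records $(\vec\phi,\Gamma)$ for which there is an $M$ with
$$\Gamma,\ I_M,\ [\bar n]\ \vdash\ E_0\vee\dots\vee E_j.\tag{6}$$
3. If the total weight found ever exceeds $\delta_n$, mark the finitely many records found as spent. Let $M(n,j+1)$ be the largest of $M(n,j)$ and their witnesses $M$, and end the round.

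By the recursion theorem, choose $e$ so that $W_e$ is exactly the set of sentences output.

Different rounds of one run spend disjoint sets of records. By Lemma 8, the number of rounds that end is at most
$$2^{n/2}+2^{-\Omega(n^\alpha)}/\delta_n.$$
Since $\alpha>0.96$, this is less than $2^n$ for large $n$. So some round $j$ begins and never ends.

Consider an outcome of the sampling process whose final theory contains $E_j$. By Lemma 6, almost surely some initial segment of the draws is guarded. The shortest one consists of an unguarded sequence $\vec\phi$, followed by a sentence $\theta_e[\sigma]$ whose additional symbol is new. Let $\Gamma$ be the set really kept from $\vec\phi$.

The sentence $\theta_e[\sigma]$ implies $\neg E_j$, so it must have been rejected. Hence no infinite model of $\Gamma$ satisfies $W_e$, since otherwise we could interpret the new symbol so as to satisfy $\theta_e[\sigma]$. By compactness, $\Gamma$ and some $I_M$ imply a finite disjunction of sentences whose negations are in $W_e$. Those belonging to other values of $n$ contradict $[\bar n]$. So (6) holds.

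Moreover, $(\vec\phi,\Gamma)$ is unspent. A record spent in a round $i<j$ contradicts $E_j$, because $E_j$ implies $[\bar n]$, the relevant $I_M$, and the negations of $E_0,\ldots,E_i$. But $\Gamma$ and $E_j$ lie in the same consistent theory.

Thus almost every outcome containing $E_j$ begins with the draws of a record enumerated in round $j$. Since that round never ends, these records have total weight at most $\delta_n$. □

**Theorem 2.** *Assume (G1)–(G3), with any spacing $a$. For every large $n$ there is a string $x_n$ with*
$$K(x_n)\le n+O(\log n)\qquad\text{and}\qquad-\log P(x_n)\ge n+2n^{0.96}.$$
*These strings are pairwise incomparable, and for large $n$ they satisfy*
$$-\log P(x_n)\ge KM(x_n)+KM(x_n)^{0.96}.$$
*Furthermore, $P$ does not multiplicatively dominate the fair-coin measure.*

*Proof.* In a model with at most $M$ elements, the orbit of $f_1$ under $f_2$ is periodic from step $M$ on, with some period $q\le M$. Since $(i+q)^a\equiv i^a\pmod q$, the bit sequence also has period $q$ from bit $M$ on. It cannot contain the block $0^{2M}1$.

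So Lemma 9 applies to $E(n,j,M)=[\bar nj0^{2M}1]$. Let $x_n$ be the string it supplies. This string is computed from $n$ and the $n$ bits of $j$, which gives the bound on $K(x_n)$. The prefixes $\bar n$ make the strings incomparable. The inequality for $KM$ follows from $KM\le K+O(1)$.

For the last claim, apply Lemma 9 to $E(n,j,M)=[\bar nj]\wedge I_M$. Consider the set of sequences that begin with the resulting $\bar nj$ and are not eventually periodic. A complete theory giving such a sequence contains every $I_M$, so this set has $P$-measure at most $\delta_n$. Its fair-coin measure is $2^{-n-O(\log n)}$, and the ratio tends to zero. Multiplicative dominance on strings would extend to all Borel sets, so it fails. □

### 3.5 Comparison

Together, the theorems determine which exponents are possible in the dominance considered in [2].

**Corollary.** *Assume (G1)–(G3) and (S), and let $\gamma$ be as in Theorem 1.*

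1. *$P$ exponentially dominates $\mathcal M$ with exponent $\beta$ if and only if $\beta>1$.*
2. *For every computable measure $\nu$ on sequences,*
$$\sum_{i<n}\mathbb E_\nu\big(P(1\mid x_{<i})-\nu(1\mid x_{<i})\big)^2=O(n^\gamma).$$
*In particular, the average squared prediction error tends to zero.*

*Proof.* Theorem 1 gives every $\beta>1$, and Theorem 2 excludes $\beta\le1$.

For strings of length $n$ we have both $KM(x)\le n+O(1)$ and $KM(x)\le-\log\nu(x)+O(1)$. Theorem 1 therefore gives $\log(\nu(x)/P(x))\le O(n^\gamma)$. Take expectations, and apply the chain rule for relative entropy and Pinsker's inequality. □

The limit of a logical inductor gives each consistent sentence $\phi$ probability at least a constant multiple of $2^{-K(\phi)}$; this is the Occam bound of [6]. The prior of [7] obtains such a bound by sampling programs. The sentences $[x_n]$ of Theorem 2 violate it. So a prior satisfying (G1)–(G3) is not the limit of any logical inductor, however its approximation is arranged.

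## 4 Conclusion & Questions

Under the stated requirements, a simple grammar and a consistency check give a prior whose code lengths are, to first order, no worse than Solomonoff's. The grammar's inefficiency survives only in a lower-order term, and that term can be nearly linear.

Several things are not settled here. The exponent of the worst-case excess lies between $0.96$ and a number below 1 which depends on the grammar, and I do not know its value. I also do not know whether requirement (S) can be dropped, or what happens for a critical grammar. The results concern only how well logic imitates machines; the converse half of the equivalence conjectured in [2] is a separate question.

Finally, the strings in Theorem 2 are found by diagonalization and may be very atypical. The corollary shows that predictions on a computable random source converge on average. Whether they converge almost surely, as Solomonoff's do, is left open even for a fair coin.

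## References

1. W. Craig and R. L. Vaught. Finite axiomatizability using additional predicates. *Journal of Symbolic Logic*, 23(3):289–308, 1958.
2. A. Demski. Logical prior probability. In *Artificial General Intelligence*, LNCS 7716, pages 50–59. Springer, 2012.
3. J. Ferrante and C. W. Rackoff. *The Computational Complexity of Logical Theories*. Lecture Notes in Mathematics 718. Springer, 1979.
4. P. Gács. On the relation between descriptional complexity and algorithmic probability. *Theoretical Computer Science*, 22:71–93, 1983.
5. H. Gaifman. On local and non-local properties. In *Proceedings of the Herbrand Symposium*, pages 105–135. North-Holland, 1982.
6. S. Garrabrant, T. Benson-Tilsen, A. Critch, N. Soares, and J. Taylor. Logical induction. arXiv:1609.03543, 2016.
7. S. Garrabrant, B. Fallenstein, A. Demski, and N. Soares. Inductive coherence. arXiv:1604.05288, 2016.
8. G. Kalai. A subexponential randomized simplex algorithm. In *Proceedings of the 24th ACM Symposium on Theory of Computing*, pages 475–482, 1992.
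9. M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*, 2nd edition. Springer, 1997.
10. J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16:498–516, 1996.
11. M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Transactions of the American Mathematical Society*, 141:1–35, 1969.
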